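# Matching the Best Conditioning Function in Hindsight: Worst-Case Limits for Tuned and Parameter-Free Fine Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online fine tuning transfers knowledge through a conditioning function, which maps the side information of a task to the starting point of a within-task algorithm. Existing parameter-free methods match the *regret bound* of the best conditioning function in hindsight. We ask whether any method can match its *actual loss*. We study linear prediction with bounded inputs and labels, on adversarial tasks with a large number $n$ of datapoints each.

For the absolute loss in dimension at least three, we prove a lower bound for every deterministic within-task algorithm that sees the data only through subgradients. If its linear regret is $O(U\sqrt n)$ within distance $U$ of its starting point, then every learner falls behind the best conditioning function by $\Omega(\min\{U\sqrt n,n\})$ per task, however many tasks it sees. Gradient descent attains this order as the number of tasks grows, and we find its leading constant for small step sizes. For the parameter-free algorithm of Xia (2020), the gap is $\Theta(n)$, the largest possible order. For that algorithm, a Huber loss of small constant width leaves the gap linear for exponentially many tasks, provided the side information has enough orthogonal features. On the same loss, polynomially many tasks suffice for gradient descent with a small step size.

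# Chapter 1. Introduction

## 1.1 Motivation

A system that meets many related tasks can save effort by starting each one from a good initial model. A recommender, for instance, may choose an initial model from a customer's profile and then adjust it as ratings arrive. The rule that chooses the initial model is the *conditioning function*. The rule that adjusts it is the *within-task algorithm*.

Xia [20] learns a linear conditioning function online, for a parameter-free within-task algorithm. After Theorem 4.3, the thesis concludes that with enough tasks the method performs like the best conditioning function in hindsight. We determine how far this conclusion can be strengthened. Two distinctions matter.

**Regret Bound vs Actual Loss.** What [20] proves is that the regret bound of the method approaches the regret bound of the best conditioning function. A within-task algorithm can do much better than its bound, for example on a task that drifts. A stronger guarantee would compare the losses that the two actually incur.

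**Tuned vs Parameter-Free.** A tuned algorithm is prepared for targets at one distance from its starting point. A parameter-free algorithm is prepared for all distances at once. In regret bounds this costs a logarithmic factor. Against the actual loss, we show that it raises the worst-case cost per task from order $\sqrt n$ to order $n$ for the algorithms of [20].

## 1.2 Related Work & Contributions

Most analyses of online meta-learning compete with the best value of a within-task regret bound [8, 13, 17, 20]. The statistical analysis of conditioning in [7] likewise goes through a convex surrogate. The lower bound of Khodak et al. [14] compares a learner with one fixed weight vector per task. It does not apply to our benchmark, because the within-task algorithm suffers that regret too. Finn et al. [9] do compete with the actual loss after adaptation, for one gradient step on smooth and strongly convex losses.

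Our question is an instance of competing with strategies [12] and of online algorithm selection. The closest negative result is due to Gupta and Roughgarden [10]. They use nested intervals to show that the parameter of one family of greedy heuristics cannot be learned online. Dispersion conditions [2] are designed to exclude such examples. Nested sets show only that a discontinuity can be exploited. Our main step shows that a regret guarantee *forces* many large discontinuities, whatever the algorithm.

We call the minimax excess loss per task the *gap*. Our results, for $T$ tasks and large $n$, are the following. The quantity $B$ bounds the norm of the conditioning function, and $c>0$ is an absolute constant.

| Within-task algorithm | Setting | Gap |
|---|---|---|
| Any deterministic gradient-based one with linear regret $O(U\sqrt n)$ at radius $U$ | absolute loss, $d\ge3$ | $\Omega(\min\{U\sqrt n,n\})$ for all $T$ |
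| Parameter-free algorithm of [20] | absolute loss, $d\ge2$ | $\Theta(n)$ for all $T$ |
| Parameter-free algorithm of [20] | Huber width $h\le c$, $d\ge2$, $2T$ orthonormal features | $\Theta(n)$ for $T\le B^2\exp(cn)$ |
| Gradient descent, step $\eta<1$ | absolute loss | between $(1-\eta)\eta(n-1)$ and $\eta(n-1)$ as $T\to\infty$ |
| Gradient descent, step $\eta\le2h$ | Huber width $h$ | tends to $0$ at a polynomial rate |
| Implicit gradient descent | either loss | tends to $0$ at a polynomial rate |

Several ingredients come from earlier work. Gradients orthogonal to both the iterate and the running sum appear in [1]. The cost of reacting late is familiar from delayed prediction [19]. The interval covering argument is from one-dimensional dynamics [16]. Our upper bound combines dynamic mirror descent [11] with the conversion of mistake bounds into experts [4]. It also uses a variant of the approximate non-expansiveness of subgradient steps [3].

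## 1.3 Outline

Chapter 2 defines the setting. Chapter 3 gives the general lower bound and the results for parameter-free fine tuning. Chapter 4 treats gradient descent, and Chapter 5 concludes. The appendices contain the complete proofs.

# Part I. Background

# Chapter 2. Fine Tuning Framework

## 2.1 Preliminaries

Task $t\in\{1,\dots,T\}$ consists of side information $s_t$ and a dataset $Z_t=(x_{t,i},y_{t,i})_{i=1}^n$, with $x_{t,i}\in\mathbb R^d$. A feature map $\Phi$ sends side information to $\mathbb R^k$. We write $\mathcal B(z,r)$ for the closed Euclidean ball and $\mathsf e_1,\mathsf e_2,\dots$ for the standard basis.

**Assumption 1 (Bounded Data).** *All data satisfy $\|x\|\le1$, $|y|\le1$ and $\|\Phi(s)\|\le1$.*

This assumption holds throughout. A prediction $\hat y$ costs $\ell_h(\hat y-y)$. Here $\ell_0(r)=|r|$ is the absolute loss, which the experiments of [20] use. For $h>0$, $\ell_h$ is the Huber loss

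$$\ell_h(r)=\begin{cases}r^2/(2h)&|r|\le h,\\ |r|-h/2&|r|>h.\end{cases}$$

All these losses are convex and 1-Lipschitz. For $B>0$, the class of conditioning functions is

$$\mathcal T_B=\{\tau=M\Phi(\cdot)+b:\ \|M\|_F^2+\|b\|^2\le B^2\}.$$

## 2.2 Within-Task Algorithms

Within a task, put $f_i(w)=\ell_h(\langle x_i,w\rangle-y_i)$. We call an algorithm *gradient-based* if its iterates from the starting point $\theta$ are

$$w_i=\theta+A(g_1,\dots,g_{i-1}),\qquad g_i\in\partial f_i(w_i),\tag{2.1}$$

for a deterministic function $A$. We call $A(g_1,\dots,g_{i-1})$ the *displacement*. The function $A$ may depend on $n$ and need not be continuous. Our results hold for any rule that chooses subgradients at kinks.

**Assumption 2 (Linear Regret at Radius $U$).** *For some $U>0$ and $\Gamma\ge1$, all $g_1,\dots,g_n\in\mathcal B(0,1)$ and all $w\in\mathcal B(0,U)$ satisfy*

$$\sum_{i=1}^n\langle g_i,A(g_1,\dots,g_{i-1})-w\rangle\le\Gamma U\sqrt n.$$

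We consider three specific algorithms.

**Gradient descent**, $\mathrm{OGD}_\eta$, sets $w_1=\theta$ and $w_{i+1}=w_i-\eta g_i$. This is Algorithm 1 of [20] without constraints. For $\eta=U/\sqrt n$ it satisfies Assumption 2 with $\Gamma=1$.

**The parameter-free algorithm**, $\mathrm{PF}$, is Algorithm 7 of [20], which builds on [6, 8, 18]. We take its initial wealth $u_1$ in $[1,\sqrt n]$, the range suggested in [20]. It starts from $v_1=0$ and $\Sigma_1=p_1=0$, plays $w_i=\theta+p_iv_i$, and updates

$$\begin{aligned}v_{i+1}&=\mathrm{Proj}_{\mathcal B(0,1)}(v_i-\gamma_ig_i),&\gamma_i&=\sqrt{2/i},\\ u_{i+1}&=u_i-p_i\langle g_i,v_i\rangle,&\Sigma_{i+1}&=\Sigma_i-\langle g_i,v_i\rangle,\qquad p_{i+1}=u_{i+1}\Sigma_{i+1}/i.\end{aligned}\tag{2.2}$$

By [20, Proposition 4.1], its linear regret against any displacement $w$ is at most

$$u_1+\Big(2\sqrt2+\sqrt{\log(1+24n^2\|w\|^2/u_1^2)}\Big)\|w\|\sqrt n.\tag{2.3}$$

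**Implicit gradient descent** [15], $\mathrm{PROX}_\eta$, sets $w_1=\theta$ and $w_{i+1}=\mathrm{prox}_{\eta f_i}(w_i)$, where $\mathrm{prox}_{\eta f}(z)=\arg\min_w\{\eta f(w)+\frac12\|w-z\|^2\}$. It uses the label itself, so it is not gradient-based.

## 2.3 The Gap to the Best Conditioning Function

Let $\mathrm{Loss}_A(\theta,Z)=\sum_{i=1}^nf_i(w_i)$ be the loss of algorithm $A$ on $Z$ when it starts at $\theta$.

A *learner* is any randomized rule that predicts $\hat y_{t,i}$ from $s_t$, $x_{t,i}$ and all earlier data. It knows $A$, $B$, $n$ and $T$, and it need not run $A$. The aggressive and lazy methods of [20] are examples. Define

$$\mathrm{Gap}_T(A)=\inf_{\text{learner}}\ \sup_{(s_t,Z_t)_{t\le T}}\ \frac1T\left(\mathbb E\sum_{t,i}\ell_h(\hat y_{t,i}-y_{t,i})-\inf_{\tau\in\mathcal T_B}\sum_t\mathrm{Loss}_A(\tau(s_t),Z_t)\right).$$

The best conditioning function can be matched exactly when $\limsup_{T\to\infty}\mathrm{Gap}_T(A)\le0$. Always predicting zero shows that $\mathrm{Gap}_T(A)\le n$.

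# Part II. Results

# Chapter 3. Limits of Learning the Conditioning Function

## 3.1 Arbitrary Gradient-Based Algorithms

**Theorem 3.1 (Lower Bound for Every Gradient-Based Algorithm).** *Consider the absolute loss and $d\ge3$. Let $A$ be gradient-based and satisfy Assumption 2, and let $n\ge145\,\Gamma^2$. Then, for every feature map, every $B>0$ and every $T$,*

$$\mathrm{Gap}_T(A)\ge10^{-6}\,\frac{\min\{n,\ \Gamma U\sqrt n\}}{\Gamma^4}.$$

*Proof Sketch.* We keep a small ball of starting points that all produce the same subgradients. A label placed next to their predictions feeds them a subgradient of either sign, at almost no loss. A label placed among their predictions splits the ball in two.

We cut each task into blocks of order $\Gamma^2$ rounds. If the predictions hardly react to the signs in half of the blocks, Assumption 2 fails. In every other block, a hybrid argument finds one sign whose effect survives when all later signs are fair coin tosses. We split the ball at that sign and continue with random labels. The learner gains nothing on these labels, while the better half of the ball does. See Appendix A.2. □

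The proof uses only constant conditioning functions of arbitrarily small norm. The theorem may be applied at any radius at which the algorithm has a good regret bound. For a parameter-free algorithm we can take $U=\sqrt n$, which gives the following statement directly.

**Corollary 3.2 (Parameter-Free Algorithms).** *Consider the absolute loss and $d\ge3$, and fix $C\ge1$ and $a\ge0$. Let $A$ be gradient-based, with linear regret at most $Cn\log^an$ against every $\|w\|\le\sqrt n$. Then, for all sufficiently large $n$ and all $B>0$ and $T$,*

$$\mathrm{Gap}_T(A)\ge\frac{10^{-6}\,n}{C^4\log^{4a}n}.$$

Every guarantee of the form (2.3) meets the hypothesis with $a=1/2$. So no other gradient-based algorithm with such a guarantee can bring the gap below order $n/\log^2n$.

## 3.2 The Parameter-Free Algorithm

For $\mathrm{PF}$ we can remove the logarithms and treat smooth losses. The reason is that bounded data can drive $\mathrm{PF}$ into a state where it acts like gradient descent with a *constant* step size. Put

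$$\eta_0=1/10,\qquad N=\lceil n/2\rceil,\qquad m=\lfloor10^{-4}N\rfloor.$$

**Proposition 3.3 (Constant Effective Step Size).** *Let $d\ge2$ and let $n$ exceed an absolute constant. There are $c_1,\dots,c_{N-1}\in(0,1]$ such that feeding $g_i=-c_i\mathsf e_1$ to $\mathrm{PF}$ for $i<N$ has the following effects.*

1. *For $i<N$, we have $\langle c_i\mathsf e_1,p_iv_i\rangle\in\{0,\eta_0/2\}$.*
2. *Continue with $g_i=\sigma_i\mathsf e_2$ for any $\sigma_i\in[-1,1]$, and put $a_i=\langle\mathsf e_2,p_iv_i\rangle$. Then $a_N=0$. If $N\le i<N+m$ and $|a_j|\le4\eta_0$ for all $N\le j\le i$, then*

$$|a_{i+1}-(a_i-\eta_0\sigma_i)|\le\eta_0/20.\tag{3.1}$$

*Proof Sketch.* Shrinking inputs along $\mathsf e_1$ raise the magnitude $p_i$ to order $\sqrt n$ while the predictions stay bounded. This cancels the step size $\gamma_i$ of the direction. See Appendix A.3. □

**Theorem 3.4 (Linear Gap for PF).** *Let $c=10^{-7}$, let $d\ge2$ and $B>0$, and let $n$ exceed an absolute constant.*

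1. *For the absolute loss, $cn\le\mathrm{Gap}_T(\mathrm{PF})\le n$ for every feature map and every $T$.*
2. *Let $0<h\le c$ and $T\le B^2\exp(cn)$, and suppose that the range of $\Phi$ contains $2T$ orthonormal vectors. Then the same bounds hold for the loss $\ell_h$. The lower bound holds even when the pairs $(s_t,Z_t)$ are i.i.d. from an unknown distribution and the competing $\tau$ is fixed before they are drawn.*

*Proof Sketch.* Part 1 combines (3.1) with ball splitting. For part 2, a constant step stretches the quadratic zone of the Huber loss over two distinct label values. Hence every sequence of $\Omega(n)$ such labels is predicted almost perfectly from some starting point. These starting points can all be taken exponentially close to the origin, so a matrix $M$ of norm $B$ can store exponentially many of them. See Appendix A.4. □

# Chapter 4. Matching Bounds for Tuned Fine Tuning

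## 4.1 Estimating the Conditioning Function from Data

**Theorem 4.1 (Dimension-Free Upper Bound).** *Let $n\ge2$, $h\ge0$ and $\eta>0$, and let $A$ be $\mathrm{OGD}_\eta$ or $\mathrm{PROX}_\eta$. Put $\nu=0$ if $A=\mathrm{PROX}_\eta$ or $\eta\le2h$, and $\nu=\eta$ otherwise. Then, for all $d$, $k$, $B$ and $T$,*

$$\mathrm{Gap}_T(A)\le\nu(n-1)+8\sqrt{Bn}\left(\frac{2n+\log T}{T}\right)^{1/4}.$$

*Proof Sketch.* Given a good guess of the starting point, a learner can follow the unknown run by alternating its own gradient step with a model of the update of $A$. The guess needs to be accurate only on the span of the task's inputs. A perceptron argument gives finitely many guessing rules, one of which is accurate on all but a few tasks. We aggregate these rules with exponential weights. See Appendix B.1. □

Take $B=1$, the Huber loss of width $c$, and $n$ large. Gradient descent with $\eta=1/\sqrt n$ then has gap at most 1 after $O(n^3)$ tasks. By Theorem 3.4, the gap of $\mathrm{PF}$ can stay linear for $\exp(cn)$ tasks.

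## 4.2 The Leading Constant

**Theorem 4.2 (Gap of Gradient Descent).** *Consider the absolute loss, with $d\ge1$, $n\ge2$, $B>0$ and $0<\eta<1$. Then*

$$(1-\eta)\,\eta(n-1)\le\inf_T\mathrm{Gap}_T(\mathrm{OGD}_\eta)\le\limsup_{T\to\infty}\mathrm{Gap}_T(\mathrm{OGD}_\eta)\le\eta(n-1).$$

*Proof Sketch.* The upper bound follows from Theorem 4.1. For the lower bound, the labels follow a reflected random walk with step $\eta$, which one starting point predicts almost exactly. See Appendix B.2. □

For $\eta=U/\sqrt n$ and $U=o(\sqrt n)$, the limiting gap is $(1-o(1))U\sqrt n$. To leading order, this equals the regret bound of gradient descent itself. Together with the trivial bound $n$, Theorem 4.1 also shows that Theorem 3.1 is tight up to a constant factor, for every $U$, when $\Gamma$ is constant and $T$ is large.

# Part III. Conclusions

# Chapter 5. Conclusions

The guarantees of [20] cannot be upgraded from the regret bound of the best conditioning function to its actual loss. On the absolute loss in dimension at least three, a deterministic gradient-based algorithm with near-optimal regret at radius $U$ leaves every learner a gap of about $\min\{U\sqrt n,n\}$ per task. Implicit updates remove the gap for tuned gradient descent.

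These results leave the regret bounds of [20] intact. They also need dependent datapoints within a task: on i.i.d. datapoints, no online algorithm beats the risk minimizer in expectation. We have not optimized the constants of Chapter 3. The learner of Theorem 4.1 takes exponential time, and we do not claim that its rate in $T$ is optimal. It remains open whether Theorem 3.1 has an analogue for randomized within-task algorithms, and whether part 2 of Theorem 3.4 extends to all gradient-based parameter-free algorithms.

# Appendix A. Proofs of the Statements in Chapter 3

Each lower bound constructs a finitely supported distribution over data sequences that does not depend on the learner. The supremum in $\mathrm{Gap}_T$ is at least the average under this distribution.

A *null round* has $(x,y)=(0,0)$. It gives every starting point zero loss and zero subgradient.

## A.1 Three Kinds of Rounds

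This section concerns the absolute loss and a gradient-based algorithm. The side information is arbitrary.

Fix a small $\delta\in(0,B]$. We maintain a *live ball* $\mathcal B(z,\delta')\subseteq\mathcal B(0,\delta)$ with $\delta'>0$. Initially it is $\mathcal B(0,\delta)$. It only shrinks, and it carries over from one task to the next. All its points, used as starting points, have produced the same subgradients so far. By (2.1), they have a common displacement $a$.

Given an input $x$ with $|\langle x,a\rangle|\le1-2\delta$, we use one of three labels. Each lies in $[-1,1]$.

- **Steer with sign $\sigma\in\{\pm1\}$.** Set $y=\langle x,a\rangle-2\delta\sigma$. Every live point receives the subgradient $\sigma x$ and loses at most $3\delta$.
- **Split**, for $\|x\|=1$. Set $y=\langle x,a+z\rangle$. The two *halves* $\mathcal B(z\pm\frac23\delta'x,\frac13\delta')$ lie in the live ball. Their points receive the subgradients $\pm x$ respectively, and lose at most $\delta$.
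- **Toss.** Set $y=-\xi$ for a fresh uniform sign $\xi$. Every live point receives $\xi x$ and loses at most $1+\xi\langle x,a\rangle+\delta$. The learner loses at least 1 in expectation.

A toss can be applied to both halves at once, provided $|\langle x,a\rangle|\le1-2\delta$ holds for both displacements.

The *lead* over a stretch of rounds is the learner's loss minus the largest loss of a point that is live at the end of the stretch. A steering round or a null round has lead at least $-3\delta$. The final live ball lies inside all earlier ones, and its points define constant functions in $\mathcal T_B$. So for any partition of the rounds into stretches, the learner's excess loss over the best $\tau$ is at least the sum of the leads.

**Lemma A.1 (Lead after a Split).** *Let a split be followed by a fixed number $L\ge1$ of tosses with signs $\xi_1,\dots,\xi_L$, where each input depends only on the earlier signs. Let $P_l^\pm$ be the value of $\langle x,a\rangle$ on the half $\pm$ in toss $l$. Keep the half with the smaller value of $X^\pm=\sum_l\xi_lP_l^\pm$. Then the expected lead over these rounds is at least*

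$$\tfrac12\,\mathbb E|P_L^+-P_L^-|-\delta(L+1).$$

*Proof.* The learner loses at least $L$ in expectation. Every kept point loses at most $L+\min\{X^+,X^-\}+\delta(L+1)$. Since $\mathbb EX^\pm=0$,

$$\mathbb E\min\{X^+,X^-\}=-\tfrac12\,\mathbb E|X^+-X^-|.$$

Condition on $\xi_1,\dots,\xi_{L-1}$ and use $\frac12(|s+t|+|s-t|)\ge|t|$. This gives $\mathbb E|X^+-X^-|\ge\mathbb E|P_L^+-P_L^-|$. □

## A.2 Proof of Theorem 3.1

Let $\delta\le1/4$, and put

$$q=\lfloor144\,\Gamma^2\rfloor+1,\qquad\rho=\min\{1/2,\ \Gamma U/\sqrt n\}.$$

Then $q\le145\,\Gamma^2\le n$. Cut each task into $\lfloor n/q\rfloor\ge n/(2q)$ blocks of $q$ rounds, followed by null rounds.

**Step 1: classifying a block.** Let $H$ be the sequence of subgradients that the live ball has received in the current task before the block. Let $S$ be their sum. For $l=1,2,\dots,q$ in turn, and for $\sigma\in\{\pm1\}^{l-1}$, define

$$a_l(\sigma)=A(H,\sigma_1x_1,\dots,\sigma_{l-1}x_{l-1}).$$

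Then choose a unit vector $x_l\in\mathrm{span}(\mathsf e_1,\mathsf e_2,\mathsf e_3)$ orthogonal to $S$ and to $a_l(1,\dots,1)$. The inputs $x_l$ depend on $H$ but not on $\sigma$. Call the block *passive* if

$$|\langle x_l,a_l(\sigma)\rangle|\le\rho\qquad\text{for all }\sigma\in\{\pm1\}^{l-1}\tag{A.1}$$

holds for every $l\le q$. Otherwise call it *active*.

**Step 2: playing a passive block.** We have $\sum_l\|x_l\|_1\ge q$, so some $j\in\{1,2,3\}$ satisfies $\sum_l|\langle x_l,\mathsf e_j\rangle|\ge q/3$. Hence there are signs $\sigma_l$ with $\|\sum_l\sigma_lx_l\|\ge q/3$. We steer with these signs on the inputs $x_1,\dots,x_q$, which (A.1) permits.

**Step 3: finding an influential sign in an active block.** Let $r$ be the first index at which (A.1) fails. Then $r\ge2$. Write $[\cdot]$ for clipping to $[-\rho,\rho]$, and define

$$F(\sigma)=[\langle x_r,a_r(\sigma)\rangle],\qquad\sigma\in\{\pm1\}^{r-1}.$$

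The function $F$ vanishes at $(1,\dots,1)$ and has modulus $\rho$ somewhere. So some $\sigma^*$ satisfies $|F(\sigma^*)-\mathbb EF|\ge\rho/2$, where the mean is over uniform signs.

Let $F_j$ be the mean of $F$ when its first $j$ arguments equal those of $\sigma^*$ and the rest are uniform. Then $F_0=\mathbb EF$ and $F_{r-1}=F(\sigma^*)$. Therefore $|F_j-F_{j-1}|\ge\rho/(2q)$ for some $1\le j\le r-1$.

Put $\bar\sigma=(\sigma_1^*,\dots,\sigma_{j-1}^*)$, and let $\xi$ be uniform on $\{\pm1\}^{r-1-j}$. Since $F_j-F_{j-1}=\frac12\sigma_j^*\,\mathbb E[F(\bar\sigma,1,\xi)-F(\bar\sigma,-1,\xi)]$, we obtain

$$\mathbb E\,|F(\bar\sigma,1,\xi)-F(\bar\sigma,-1,\xi)|\ge\rho/q.\tag{A.2}$$

**Step 4: playing an active block.** Steer with $\bar\sigma$ on $x_1,\dots,x_{j-1}$, split on $x_j$, and toss on $x_{j+1},\dots,x_{r-1}$. These rounds are permitted because (A.1) holds for $l<r$.

Let $\xi$ be the tossed signs, and put $Q^\pm=\langle x_r,a_r(\bar\sigma,\pm1,\xi)\rangle$. Toss once more, on the input $\lambda x_r$ with

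$$\lambda=\rho/\max\{\rho,|Q^+|,|Q^-|\}.$$

Then $|\lambda Q^\pm|\le\rho$. Keep one half as in Lemma A.1, and fill the block with null rounds.

We claim that

$$\lambda|Q^+-Q^-|\ge\tfrac12\,\big|[Q^+]-[Q^-]\big|.\tag{A.3}$$

This is clear if $\lambda=1$. Otherwise, by symmetry, assume $Q^+\ge|Q^-|$ and $Q^+>\rho$, so that $\lambda Q^+=\rho=[Q^+]$. If $Q^-\ge0$, then $\lambda Q^-\le[Q^-]$, and (A.3) follows. If $Q^-<0$, the left side is at least $\rho$ and the right side is at most $\rho$.

By Lemma A.1, (A.2) and (A.3), the expected lead over an active block, given the past, is at least $\rho/(4q)-3\delta q$.

**Step 5: more than half of the blocks are active.** Fix a task and an outcome of the tosses. Let $g_1,\dots,g_n$ be the subgradients of the points that are live at the end of the task. In every round,

$$|\langle g_i,A(g_1,\dots,g_{i-1})\rangle|\le\rho.$$

Within a block, every subgradient is orthogonal to the sum $S$ at the start of that block. So no block decreases $\|S\|^2$, and a passive block increases it by at least $q^2/9$.

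Suppose that at least half of the blocks are passive. The final sum $S$ then satisfies

$$\|S\|^2\ge\frac n{4q}\cdot\frac{q^2}9>4\,\Gamma^2n.$$

The linear regret against $w=-US/\|S\|$ is at least $U\|S\|-\rho n>\Gamma U\sqrt n$. This contradicts Assumption 2.

**Step 6: conclusion.** Every task thus has at least $n/(4q)$ active blocks. Whether a block is active is determined before it starts. Summing the conditional expected leads gives

$$\mathrm{Gap}_T(A)\ge\frac{\rho n}{16q^2}-3\delta n.$$

Let $\delta\to0$, and use $\rho n\ge\frac12\min\{n,\Gamma U\sqrt n\}$ and $32\cdot145^2<10^6$. □

## A.3 Proof of Proposition 3.3

Put $\alpha=\eta_0/2$. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in $u_1\in[1,\sqrt n]$.

**The warm-up.** Take $c_1=c_2=1$, and $c_i=\alpha/p_i$ for $3\le i<N$. By (2.2), we have $p_1=p_2=0$, $v_2=v_3=\mathsf e_1$, $\Sigma_3=1$ and $u_3=u_1$. Induction gives, for $3\le i\le N$,

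$$v_i=\mathsf e_1,\qquad u_i=u_1+\alpha(i-3)\ge\alpha(i-1),\qquad\Sigma_i\ge1,\qquad p_i\ge\alpha\Sigma_i\ge\alpha.$$

Hence $c_i\in(0,1]$ and $c_ip_i=\alpha$ for $3\le i<N$. This proves part 1, and also $a_N=0$.

Put $\beta_i=\alpha(i-1)/u_i\le1$. For $3\le i<N$ we have $c_i=\beta_i/\Sigma_i$, so

$$\Sigma_{i+1}^2=\Sigma_i^2+2\beta_i+c_i^2.$$

For $i\ge n^{3/4}$ we have $\beta_i=1-o(1)$. It follows that $c_i\le1/\Sigma_i=o(1)$ for $i\ge2n^{3/4}$. Therefore

$$\Sigma_N=(1+o(1))\sqrt{2N},\qquad u_N=(1+o(1))\alpha N,\qquad p_N=(1+o(1))\bar p,$$

where $\bar p=\alpha\sqrt{2N}$. Note that $\bar p\gamma_N=\eta_0$.

**The second phase.** Put $\kappa=10^{-4}$, and assume the hypothesis of part 2. We show by induction that $|p_j/\bar p-1|\le0.002$ for $N\le j\le i+1$.

Suppose this holds up to some $j\le i$. For $N\le l\le j$ we then have $|\langle\mathsf e_2,v_l\rangle|=|a_l|/p_l\le9/\sqrt{2N}$. There are at most $\kappa N$ such indices, so (2.2) gives

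$$|\Sigma_{j+1}-\Sigma_N|\le4.5\,\kappa\sqrt{2N},\qquad|u_{j+1}-u_N|\le8\,\kappa\alpha N,\qquad1\le j/N\le1+\kappa.$$

The ratio

$$\frac{p_{j+1}}{\bar p}=\frac{u_{j+1}}{\alpha N}\cdot\frac{\Sigma_{j+1}}{\sqrt{2N}}\cdot\frac Nj$$

is therefore within $14\kappa+o(1)\le0.002$ of 1. This completes the induction.

The projection in (2.2) multiplies its argument by some $\lambda\in[(1+\gamma_i)^{-1},1]$. Hence

$$a_{i+1}=\lambda\frac{p_{i+1}}{p_i}\,a_i-\lambda p_{i+1}\gamma_i\,\sigma_i.$$

For large $n$, the factor $\lambda p_{i+1}/p_i$ is within $0.005$ of 1, and $\lambda p_{i+1}\gamma_i$ is within $0.003\,\eta_0$ of $\eta_0$. The left side of (3.1) is thus at most $0.023\,\eta_0$. □

## A.4 Proof of Theorem 3.4

The upper bounds were noted in Section 2.3. For large $n$ we have $m\ge n/30000$. In both parts, tasks are completed with null rounds.

### Part 1

We use the rounds of Appendix A.1. In each task, first steer with sign $-1$ on the inputs $c_i\mathsf e_1$, for $i<N$. Then play $\lfloor m/5\rfloor$ cycles of five rounds on the input $\mathsf e_2$:

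- one split;
- one toss, after which we keep a half as in Lemma A.1;
- three steering rounds, each with the sign of the current $a_i$ (either sign if $a_i=0$).

Suppose a cycle starts with $|a_i|\le1.05\,\eta_0$, as the first one does. We apply (3.1) round by round. After the split, the values on the two halves have modulus at most $2.1\,\eta_0$ and differ by at least $1.9\,\eta_0$. After the toss, the modulus is at most $3.15\,\eta_0$. Each steering round gives

$$|a_{i+1}|\le\max\{|a_i|-0.95\,\eta_0,\ 1.05\,\eta_0\}.$$

So the next cycle again starts with $|a_i|\le1.05\,\eta_0$. In particular, the hypothesis of (3.1) always holds, and all rounds are permitted when $\delta\le1/4$.

By Lemma A.1, each cycle has expected lead at least $0.95\,\eta_0-15\delta$. Letting $\delta\to0$ gives $\mathrm{Gap}_T(\mathrm{PF})\ge0.095\lfloor m/5\rfloor\ge cn$.

### Part 2

Consider the starting points $\theta\mathsf e_2$ with $\theta\in I_0=[-\eta_0/2,\eta_0/2]$.

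In rounds $i<N$, use the input $c_i\mathsf e_1$ and the label $\langle c_i\mathsf e_1,p_iv_i\rangle+h$. For every $\theta$ the residual is $-h$. So the gradient is $-c_i\mathsf e_1$ and the loss is $h/2$.

In rounds $N,\dots,N+m-1$, use the input $\mathsf e_2$ and labels in $\{\pm\eta_0/4\}$. Write $Y_l(\theta)=\theta+a_{N+l}$ for the prediction in round $N+l$. It is continuous in $\theta$, because $\ell_h'$ and the updates (2.2) are continuous.

**Step 1: every label sequence can be fitted.** Given labels $y^{(0)},\dots,y^{(m-1)}\in\{\pm\eta_0/4\}$, we construct compact intervals $I_0\supseteq I_1\supseteq\dots\supseteq I_m$. The interval $I_l$ depends only on the first $l$ labels and satisfies

$$|Y_j-y^{(j)}|\le h\ \text{ on }I_l\text{ for all }j<l,\qquad Y_l(I_l)\supseteq I_0.\tag{A.4}$$

This holds for $l=0$, since $Y_0(\theta)=\theta$. Assume it for some $l<m$, and put $J=[y^{(l)}-h,\,y^{(l)}+h]\subseteq I_0$. A continuous map whose image of a compact interval contains $J$ maps some compact subinterval exactly onto $J$ [16]. So we may choose $I_{l+1}\subseteq I_l$ with $Y_l(I_{l+1})=J$.

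On $I_{l+1}$ we have $|a_{N+j}|\le|Y_j|+|\theta|\le\eta_0$ for all $j\le l$, so (3.1) applies. At a point where $Y_l=y^{(l)}+h$, the gradient is $\mathsf e_2$, and

$$Y_{l+1}\le\eta_0/4+h-\eta_0+\eta_0/20\le-\eta_0/2.$$

Likewise, $Y_{l+1}\ge\eta_0/2$ at a point where $Y_l=y^{(l)}-h$. The intermediate value theorem gives (A.4) for $l+1$.

**Step 2: the starting points can be made exponentially small.** The two possible values of $y^{(l)}$ give disjoint intervals $J$, and hence disjoint intervals $I_{l+1}$. Fix the first $m_1=\lfloor m/2\rfloor$ labels by always choosing the shorter one. Then $I_{m_1}$ has length at most $\eta_02^{-m_1}$.

Pick $\theta_0\in I_{m_1}$. Subtract it from $\theta$ and from the labels of rounds $N,\dots,N+m-1$. This changes no residual, and the labels stay in $[-1,1]$.

Index the remaining labels by their signs $\xi\in\{\pm1\}^{m-m_1}$ before the shift. For each $\xi$ we now have a dataset $Z(\xi)$ and a starting point $\theta(\xi)\in\mathbb R^d$ with

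$$\|\theta(\xi)\|\le\eta_02^{-m_1},\qquad\mathrm{Loss}_{\mathrm{PF}}(\theta(\xi),Z(\xi))\le nh/2.$$

**Step 3: the distribution of tasks.** Let $s^{(1)},\dots,s^{(2T)}$ have orthonormal features. Draw $\xi^{(1)},\dots,\xi^{(2T)}$ independently and uniformly. Given these, let the tasks be i.i.d. and uniform over the $2T$ pairs $(s^{(j)},Z(\xi^{(j)}))$. Take $b=0$ and

$$M=\sum_{j=1}^{2T}\theta(\xi^{(j)})\,\Phi(s^{(j)})^\top.$$

For large $n$ we have $4^{m_1}\ge\exp(cn)$, so $\|M\|_F^2\le T4^{-m_1}\le B^2$. This conditioning function loses at most $nh/2$ on every task.

With probability at least $1/2$, the index $j$ of task $t$ has not appeared before. In that case $\xi^{(j)}$ is independent of the past. By convexity and symmetry of $\ell_h$, the learner then loses at least $\ell_h(\eta_0/4)\ge\eta_0/5$ in expectation on each of the $m-m_1\ge m/2$ random labels. Its expected excess loss per task is therefore at least

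$$\frac{m\eta_0}{20}-\frac{nh}2\ge\frac n{6\cdot10^6}-\frac n{2\cdot10^7}\ge cn.$$

For each learner, some fixed choice of $\xi^{(1)},\dots,\xi^{(2T)}$ achieves at least this average. □

# Appendix B. Proofs of the Statements in Chapter 4

## B.1 Proof of Theorem 4.1

Fix $\varepsilon>0$.

**Step 1: a model of the update.** Let $(w_i)$ be any run of $A$ on a task. We define a map $G_i$, computable from $(x_i,y_i)$, such that $G_i(z)-z$ is a multiple of $x_i$ and

$$\|G_i(z)-w_{i+1}\|^2\le\|z-w_i\|^2+\nu^2\qquad\text{for all }z.\tag{B.1}$$

If $\nu=0$, let $G_i$ be the update of $A$ itself. A proximal map is non-expansive. So is a gradient step of size $\eta\le2h$ on the convex and $(1/h)$-smooth function $f_i$.

If $\nu=\eta$, let $G_i=\mathrm{prox}_{\eta f_i}$. Put $z'=G_i(z)$, so that $z=z'+\eta g'$ for some $g'\in\partial f_i(z')$. Monotonicity of $\partial f_i$ gives $\langle g_i,z'-w_i\rangle\le\langle g',z'-w_i\rangle$. Hence

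$$\|z'-w_i+\eta g_i\|^2\le\|z'-w_i\|^2+2\eta\langle g',z'-w_i\rangle+\eta^2\le\|z-w_i\|^2+\eta^2,$$

which is (B.1).

**Step 2: following a run.** Put $\gamma=\sqrt{\nu^2+\varepsilon^2/(n-1)}$. The *tracker* with guess $\hat\theta$ sets $z_1=\hat\theta$, $z_2=G_1(z_1)$, and

$$z_{i+1}=G_i(z_i-\gamma\hat g_i),\qquad\hat g_i\in\partial f_i(z_i),\quad i\ge2.$$

Let $\Pi$ be the orthogonal projection onto the span of the task's inputs. Suppose that $\|\Pi(\hat\theta-w_1)\|\le\varepsilon$. All updates lie in this span, so (B.1) also holds with $\Pi$ applied to both differences.

Put $D_i=\|\Pi(z_i-w_i)\|^2$ and $r_i=f_i(z_i)-f_i(w_i)$. Then $r_1\le\varepsilon$ and $D_2\le\varepsilon^2+\nu^2$. For $i\ge2$, convexity and (B.1) give

$$0\le D_i':=\|\Pi(z_i-\gamma\hat g_i-w_i)\|^2\le D_i-2\gamma r_i+\gamma^2,\qquad D_{i+1}\le D_i'+\nu^2.$$

Chaining these inequalities up to $D_n'\ge0$ gives

$$2\gamma\sum_{i=2}^nr_i\le\varepsilon^2+(n-1)(\nu^2+\gamma^2)=2(n-1)\gamma^2.$$

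Consequently,

$$\sum_{i=1}^nr_i\le\varepsilon+(n-1)\gamma\le\nu(n-1)+2\varepsilon\sqrt n.\tag{B.2}$$

The tracker predicts $\langle x_i,z_i\rangle$ clipped to $[-1,1]$. Clipping does not increase its loss, and it keeps the loss in $[0,2]$.

**Step 3: finitely many guessing rules.** Write $W=(M,b)$ and $\phi_t=(\Phi(s_t),1)$. Then $\tau(s_t)=W\phi_t$ and $\|\phi_t\|^2\le2$. Let $\Pi_t$ be the projection for task $t$.

The range of $\Pi_t$ has dimension at most $n$, so its unit sphere has a 1-net of at most $3^n$ unit vectors. Every unit vector in the range has inner product at least $1/2$ with some element of the net. After task $t$, choose such a net by a fixed rule and index it by $\{1,\dots,3^n\}$, allowing repetitions. If the range is trivial, use zero vectors.

Put $J=\lfloor8B^2/\varepsilon^2\rfloor$. An *expert* is a list of at most $J$ pairs, each consisting of a task number and a net index. There are at most $(1+3^nT)^J$ experts. An expert keeps a matrix $\hat W$, initially zero, and runs the tracker on task $t$ with guess $\hat W\phi_t$. After a listed task it adds $\frac\varepsilon4\,\omega\phi_t^\top$ to $\hat W$, where $\omega$ is the listed net element. Its predictions can be computed online.

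Fix the data and $W$ with $\|W\|_F\le B$. Build a list as follows. Call task $t$ *bad* if $\|\Pi_t(W-\hat W)\phi_t\|>\varepsilon$. For each bad task, list a net element $\omega$ with $\langle\omega,(W-\hat W)\phi_t\rangle\ge\varepsilon/2$. The resulting update decreases $\|W-\hat W\|_F^2$ by at least

$$2\cdot\frac\varepsilon4\cdot\frac\varepsilon2-2\cdot\frac{\varepsilon^2}{16}=\frac{\varepsilon^2}8.$$

So there are at most $J$ bad tasks, and the list is an expert. It satisfies (B.2) on the other tasks. On the bad tasks it loses at most $2n\min\{J,T\}\le2n\sqrt{JT}$ in total.

**Step 4: aggregation.** For a convex loss with values in $[0,1]$, the exponentially weighted average of $E$ experts has regret at most $\sqrt{(R/2)\log E}$ over $R$ rounds [5, Theorem 2.2].

Put $\Lambda=2n+\log T\ge\log(1+3^nT)$. Our losses lie in $[0,2]$, so aggregating over the $nT$ rounds costs at most

$$\sqrt{2nTJ\Lambda}\le\frac{4B}\varepsilon\sqrt{nT\Lambda}.$$

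Since $\Lambda\ge2n$, the cost $2n\sqrt{JT}$ of the bad tasks obeys the same bound. Hence

$$\mathrm{Gap}_T(A)\le\nu(n-1)+2\varepsilon\sqrt n+\frac{8B}\varepsilon\sqrt{\frac{n\Lambda}T}.$$

Choosing $\varepsilon=2\sqrt B\,(\Lambda/T)^{1/4}$ proves the theorem. □

## B.2 Proof of Theorem 4.2

Only the first inequality remains. Put $H=\lceil1/\eta\rceil-1$. Then $H\ge1$, $H\eta<1$ and $1/(2H)\le\eta$. Take $\delta\le(1-H\eta)/2$, and use the rounds of Appendix A.1 with the input $\mathsf e_1$ throughout.

In round $i$ of a task, the live ball has displacement $\eta X_i\mathsf e_1$ for an integer $X_i$, with $X_1=0$. We proceed as follows.

- If $|X_i|<H$, we split and keep one half, chosen by a fresh fair coin. Then $X_{i+1}=X_i\pm1$ with equal probability.
- If $|X_i|=H$, we steer with the sign of $X_i$. Then $|X_{i+1}|=H-1$.

Live points lose at most $3\delta$ per round. The label in round $i+1$ is within $2\delta$ of $\eta X_{i+1}$. After a split in round $i$, the coin is independent of everything that the learner sees before its next prediction. So the learner's expected loss in round $i+1$ is at least $\eta-2\delta$.

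Let $V$ count the indices $i\le n-1$ with $|X_i|=H$. The conditional mean of $X_{i+1}^2-X_i^2$ is $1$ after a split and $1-2H$ otherwise. Hence

$$0\le\mathbb EX_n^2=n-1-2H\,\mathbb EV,$$

which gives $\mathbb EV\le\eta(n-1)$. The expected number of splits in the first $n-1$ rounds of each task is thus at least $(1-\eta)(n-1)$. Letting $\delta\to0$ gives $\mathrm{Gap}_T(\mathrm{OGD}_\eta)\ge(1-\eta)\,\eta(n-1)$ for every $T$. □
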